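\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\cL{{\cal L}}
\def\cN{{\cal N}}
\def\cG{{\cal G}}
\def\bp{\noindent{\it Proof.}\ }
\def\ep{\hfill $\Box$}

\begin{document}

\title{Holding Time and Worst-Case Efficiency of CSMA with Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How long must CSMA hold the channel if the holding time is chosen before the network is known? We answer this for saturated slotted CSMA with collisions, a common holding time $T$, and the best fixed attempt probabilities. For an increasing, strictly concave, differentiable utility $U$, the worst-case utility gap per link has exact order $U(1/\log T)-U(0)$, and it is infinite if $U(0)=-\infty$. On conflict graphs of fractional chromatic number at most $\chi$, all but an arbitrarily small fraction of the links can be guaranteed a positive network-independent throughput if and only if $T>\chi$. For integers $T\ge\chi\ge3$, the worst-case fraction of the fair rate $1/\chi$ that is lost, averaged over links, is $(\log\chi+O(\log\log\chi))/\log T$. A convergent algorithm without message passing attains the first and last of these bounds.
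\end{abstract}

\section{Model and Algorithm}

\subsection{Network model and worst-case problem}

A network is a finite conflict graph $G$ on a set $\cL$ of $L$ saturated links of unit rate. Two links interfere, and sense each other, when they are neighbors in $G$. The schedules $\cN\subset\{0,1\}^L$ are the independent sets of $G$, and their convex hull $\Gamma$ is the capacity region. Throughout, $U$ is increasing, strictly concave and differentiable on $(0,1]$, with $U(0)=\lim_{x\downarrow0}U(x)\ge-\infty$. We write $\overline\gamma$ for the solution of
\begin{equation}\label{eq:num}
\max\ \sum_{l\in\cL}U(\gamma_l)\quad\mbox{s.t. }\gamma\in\Gamma .
\end{equation}
For $\chi\ge2$, let $\cG_\chi$ be the class of networks in which all links can be served at rate $1/\chi$, that is, $(1/\chi,\dots,1/\chi)\in\Gamma$. These are the graphs of fractional chromatic number at most $\chi$. Their sizes and degrees are unbounded: $\cG_2$ contains every bipartite graph. We measure a throughput vector $\gamma$ by its {\it gap} and, on $\cG_\chi$, by its {\it shortfall}:
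$$
\mbox{gap}=\frac1L\sum_l\big(U(\overline\gamma_l)-U(\gamma_l)\big),\qquad
\mbox{shortfall}=\frac1L\sum_l(1-\chi\gamma_l)^+ .
$$

In the absence of collisions, adaptive CSMA solves (\ref{eq:num}) approximately without message passing \cite{JW,Liu,JSSW}. Liu, Yi, Prouti\`ere, Chiang and Poor \cite{Liu} pointed out that collisions force long transmissions, which harm short-term fairness. From their upper bound on the utility loss they estimated that, under full interference, a loss $\delta$ calls for a holding time growing like $e^{1/\delta}/\delta$. They suggested that general topologies behave similarly. Jiang and Walrand \cite{JWcol} then analyzed collisions on general graphs, adapting transmission lengths instead of attempt probabilities. They showed that lengths polynomial in $1/\delta$ suffice on each fixed network, with an exponent that depends on the network. The collision estimates of Shah and Shin \cite{SS} also depend on the network size, and \cite{KL,TK} compute throughputs for a given graph.

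A holding time is normally fixed by a standard that has to serve many networks. We therefore ask what a given holding time $T$ can guarantee on all of them. Let $\delta_U(T)$ be the supremum, over all networks, of the infimum of the gap over all fixed attempt probabilities. Define $\delta_\chi(T)$ in the same way from the shortfall and the class $\cG_\chi$. We prove the following, with natural logarithms throughout.
\begin{itemize}
\item For $T\ge3$, $\delta_U(T)$ has order $U(1/\log T)-U(0)$, with constants depending only on $U$ (Theorem~\ref{th:util}). So the worst-case price is $T=e^{\Theta(1/\delta)}$ exactly when $U$ has finite slope at $0$. Under proportional fairness no holding time serves all networks.
\item On $\cG_\chi$, starvation of a constant fraction of the links can always be avoided if and only if $T>\chi$ (Theorem~\ref{th:thr}).
\item For integers $T\ge\chi\ge3$, $\delta_\chi(T)=(\log\chi+O(\log\log\chi))/\log T$ (Theorem~\ref{th:law}). So the base of the exponential price is the fractional chromatic number, however many interferers a link has.
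\end{itemize}
We know of no earlier matching bounds for CSMA with collisions that are uniform over conflict graphs. Our converses hold for every fixed vector of attempt probabilities, even one computed centrally. They use dense conflict graphs, which we do not claim to be geometric. They do not cover probabilities that keep changing, since these can imitate any schedule. All results concern long-run averages, and we do not bound convergence times.

\subsection{Slotted CSMA and an adaptive algorithm}

Time is divided into mini-slots, and $T\ge2$ is an integer. At the start of a mini-slot, a link is {\it free} if neither it nor a neighbor has an unfinished transmission. Each free link $l$ starts to transmit with probability $p_l\in(0,1)$, independently of the others, and then stays active for $T$ mini-slots. The transmission succeeds unless a neighbor starts in the same mini-slot.

Put $z_l=p_l/(1-p_l)$. For $x\subseteq\cL$, let $K(x)$ be the number of connected components of the subgraph induced by $x$. The stationary law of the set of active links is
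\begin{equation}\label{eq:pi}
\pi(x)=\frac{w(x)}Z,\qquad w(x)=T^{K(x)}\prod_{l\in x}z_l,\qquad Z=\sum_{x\subseteq\cL}w(x).
\end{equation}
This is the case of \cite[Theorem 1]{JWcol} in which collisions last as long as successes. It is also the law of the occupied set in the $T$-type Widom--Rowlinson model \cite{RL}.

Here is a short derivation. Label each active link by its starting time modulo $T$, so that active neighbors carry equal labels. Give each such labeling the weight $\prod_{l\in x}z_l$. Mini-slot $t$ resamples the set of links labeled $t\bmod T$ from its conditional law given the other labels, so this measure is preserved. Counting the labelings of $x$ gives (\ref{eq:pi}). With labels recorded relative to the current time, the state $\xi[t]$ is a homogeneous finite Markov chain. It is irreducible and aperiodic, because every state leads to the idle state, and can be reached from it, in $T$ steps.

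The {\it airtime} and the {\it throughput} of link $l$ are
$$
a_l=\pi(l\in x),\qquad \gamma_l=\pi(l\in x\mbox{ and no neighbor of $l$ is in }x).
$$
On the second event we say that $l$ {\it succeeds}. The mean pause between successful transmissions of $l$, which defines short-term fairness in \cite{Liu}, is $E_l=T(1-\gamma_l)/\gamma_l$.

The algorithm below is that of \cite{JW,Liu} with one change: a link counts its collided transmissions as service. This keeps the update a stochastic gradient step when collisions occur. The parameters are step sizes $b[t]$, an interval $[r^-,r^+]$, and a continuous nonincreasing function $y:[r^-,r^+]\to[0,1]$.

\noindent\textbf{Algorithm 1.} Each link $l$ keeps a number $r_l[t]\in[r^-,r^+]$.
\begin{enumerate}
\item In mini-slot $t$ it uses the attempt probability given by $Tz_l=e^{r_l[t]}$. It sets $X_l[t]=1$ if it is active, and $X_l[t]=0$ otherwise.
\item It sets $r_l[t+1]$ to the projection of $r_l[t]+b[t]\big(y(r_l[t])-X_l[t]\big)$ on $[r^-,r^+]$.
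\end{enumerate}
For utility maximization we take $y=y_V$, where $V>0$ and $y_V(r)$ maximizes $VU(y)-ry$ over $y\in[0,1]$.

\section{Convergence and Efficiency Proof}

One might expect the collision loss of a link to grow with its number of interferers. The reason that network-independent bounds exist is that this loss never exceeds the link's own attempt probability (Lemma~\ref{lem:basic}).

\begin{theorem}\label{th:alg}
Let $b[t]$ be positive and nonincreasing, with $\sum_tb[t]=\infty$ and $\sum_tb[t]^2<\infty$. On every network and from every initial state, $r[t]$ converges almost surely to a deterministic vector $r^\star$. The time-averaged throughputs converge almost surely to the stationary throughputs at $r^\star$. For $T\ge3$ these satisfy the following.

(a) Suppose $U(0)$ is finite. Take $r^-=0$, $r^+=\frac12\log T$, and $y=y_V$ with $V=r^+/U'(1/\log T)$. Then
$$
\mbox{gap}\le4\big(U(1/\log T)-U(0)\big).
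$$

(b) Suppose $G\in\cG_\chi$. Take $r^-=-\log\chi$, $r^+=\log\frac{T}{\chi\log T}$, and $y\equiv1/\chi$. Then
$$
\mbox{shortfall}\le\frac{\log\chi+1}{\log T-\log\log T}+\frac1{\log T}.
$$
\end{theorem}

\bp We first prove two estimates for fixed attempt probabilities. We then prove convergence and apply the estimates at the limit. We always write $r_l=\log(Tz_l)$, and $H$ is the binary entropy function.

\noindent\underline{Step 1.} The second estimate below adapts the entropy bound of the collision-free analyses \cite{JW,Liu}.

\begin{lemma}[Collisions and entropy]\label{lem:basic}
For every network, every $p$, every link $l$ and every $g\in\Gamma$,
\begin{gather}
a_l-p_l\le(1-p_l)\gamma_l\le\gamma_l,\label{eq:col}\\
\sum_kg_k\log(1+e^{r_k})\le\log Z\le\sum_k\big(a_kr_k+H(a_k)\big)\le\sum_k\log(1+e^{r_k}).\label{eq:free}
\end{gather}
In particular,
\begin{equation}\label{eq:ent}
\sum_kr_k(g_k-a_k)\le\sum_kH(a_k).
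\end{equation}
\end{lemma}

Suppose that $x$ contains a neighbor of $l$ but not $l$. Adding $l$ creates no new component, so $w(x\cup\{l\})\le z_lw(x)$. Summing over such $x$ gives $a_l-\gamma_l\le z_l(1-a_l)$, which rearranges to (\ref{eq:col}).

The subsets of a schedule $m$ have total weight $\prod_{k\in m}(1+e^{r_k})\le Z$. Taking logarithms and averaging over schedules gives the first inequality of (\ref{eq:free}). Next, $\log Z$ equals the entropy of $\pi$ plus the mean of $\log w(x)$. The entropy is at most $\sum_kH(a_k)$, and $\log w(x)\le\sum_{k\in x}r_k$. This gives the second inequality. The third is $ar+H(a)\le\log(1+e^r)$. The lemma is proved.

\noindent\underline{Step 2.} Consider
$$
D(r)=\log Z-\sum_l\int_{r^-}^{r_l}y(u)\,du,\qquad \frac{\partial D}{\partial r_l}=a_l-y(r_l).
$$
The Hessian of $\log Z$ is the covariance matrix of a law with full support on $\{0,1\}^L$, and $y$ is nonincreasing. So $D$ is strongly convex on $[r^-,r^+]^L$. Let $r^\star$ be its minimizer there. For some $\mu>0$ we have $(r-r^\star)\cdot\nabla D(r)\ge\mu\|r-r^\star\|^2$ on this box.

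We remove the Markov noise by the standard Poisson equation argument \cite{BMP}. Let $f(r,\xi)$ be Lipschitz in $r$, with mean $\bar f(r)$ under the stationary law at $r$. Let $\beta_t>0$ be nonincreasing and square summable. We claim that
\begin{equation}\label{eq:noise}
\sum_t\beta_t\big(f(r[t],\xi[t])-\bar f(r[t])\big)\quad\mbox{converges almost surely.}
\end{equation}
The transition matrix $P_r$ is irreducible and smooth in $r$. Hence $u_r-P_ru_r=f(r,\cdot)-\bar f(r)$ has a solution $u_r$ that is bounded and Lipschitz on the box. With $v_r=P_ru_r$, the difference in (\ref{eq:noise}) equals
$$
\big(u_{r[t]}(\xi[t])-v_{r[t]}(\xi[t-1])\big)+\big(v_{r[t]}(\xi[t-1])-v_{r[t+1]}(\xi[t])\big)+\big(v_{r[t+1]}(\xi[t])-v_{r[t]}(\xi[t])\big).
$$
The first term is a bounded martingale difference, the second has bounded partial sums, and the third is $O(b[t])$. After multiplication by $\beta_t$ the three series converge, by martingale convergence, Dirichlet's test and the Cauchy--Schwarz inequality respectively. This proves (\ref{eq:noise}).

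Let $d_t=\|r[t]-r^\star\|^2$. Projection on the box does not increase the distance to $r^\star$. Applying (\ref{eq:noise}) with $f=(r-r^\star)\cdot X$ and $\beta_t=b[t]$, we get
$$
d_{t+1}\le d_t-2\mu b[t]d_t+e_t,\qquad\mbox{where $\textstyle\sum_te_t$ converges almost surely.}
$$
Thus $d_t-\sum_{i<t}e_i$ is nonincreasing and bounded below. It follows that $d_t$ converges and $\sum_tb[t]d_t<\infty$, so $d_t\to0$. Now let $f$ be the indicator that $l$ succeeds and let $\beta_t=1/t$. Then (\ref{eq:noise}) and Kronecker's lemma give the convergence of the time-averaged throughputs.

From now on all quantities are evaluated at $r^\star$, and $y_l=y(r_l)$. The optimality conditions are
\begin{equation}\label{eq:kkt}
a_l\le y_l\ \mbox{ if }r_l>r^-,\qquad a_l\ge y_l\ \mbox{ if }r_l<r^+ .
\end{equation}

\noindent\underline{Step 3.} Let $r^-=0$ and $y=y_V$, with $V$ and $r^+$ arbitrary for the moment. Since $y_V(0)=1$, we have $a_l\le y_l$ for every $l$. By the definition of $y_V$,
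$$
V\big(U(\overline\gamma_l)-U(y_l)\big)\le r_l(\overline\gamma_l-y_l)\le r_l(\overline\gamma_l-a_l).
$$
Summing and using (\ref{eq:ent}) gives
\begin{equation}\label{eq:V}
\frac1L\sum_l\big(U(\overline\gamma_l)-U(y_l)\big)\le\frac{\log2}V .
\end{equation}

Now take the parameters of (a). Put $\theta=1/\log T$ and normalize $U(0)=0$. Since $y_V(r^+)=\theta$, (\ref{eq:kkt}) gives $y_l\le a_l+\theta$. Also $p_l\le T^{-1/2}\le\theta$, so $y_l\le\gamma_l+2\theta$ by (\ref{eq:col}). Concavity yields $U(y_l)\le U(\gamma_l)+2U(\theta)$ and $1/V=2\theta U'(\theta)\le2U(\theta)$. By (\ref{eq:V}) the gap is at most $(2+2\log2)U(\theta)$, which proves (a).

\noindent\underline{Step 4.} Take the parameters of (b). Since $w(x\cup\{l\})\le e^{r_l}w(x)$ for $l\notin x$, we have $a_l\le e^{r_l}$. Together with (\ref{eq:kkt}), this shows that $a_l\le1/\chi$ for all $l$, with equality unless $r_l=r^+$. Write the average airtime as $\eta/\chi$, where $0<\eta\le1$. By (\ref{eq:ent}) with $g_l=1/\chi$ and the concavity of $H$,
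$$
r^+(1-\eta)\le\chi H(\eta/\chi)\le\eta\log(e\chi/\eta)\le\eta\log\chi+1 .
$$
Hence $1-\eta\le(\log\chi+1)/(r^++\log\chi)$. By (\ref{eq:col}), collisions add at most $\chi\max_lp_l\le1/\log T$ to the shortfall. This proves (b). \ep

\section{Holding time vs.\ worst-case efficiency}

We now show that no choice of attempt probabilities improves substantially on Theorem~\ref{th:alg}. We start with arbitrary networks.

\begin{theorem}\label{th:util}
(a) If $U(0)$ is finite, there is $c_U>0$ such that, for all $T\ge3$,
$$
c_U\big(U(1/\log T)-U(0)\big)\le\delta_U(T)\le4\big(U(1/\log T)-U(0)\big).
$$
(b) If $U(0)=-\infty$, then $\delta_U(T)=\infty$ for every $T$.

\noindent(c) Let $U=\log$ and fix $\delta>0$. The least $T$ for which every network of $L$ links admits attempt probabilities with gap at most $\delta$ is $e^{\Theta(L)}$ as $L\to\infty$.
\end{theorem}

For example, if $U(x)=x^{1-\alpha}$ with $0<\alpha<1$, a worst-case gap $\delta$ costs $\log T=\Theta(\delta^{-1/(1-\alpha)})$.

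\bp A link with $p_l$ close to $1$ has a huge weight $z_l$ and can silence all its neighbors. The converse must therefore use networks in which such links defeat each other.

\noindent\underline{Step 1.} Call disjoint schedules $W_1,\dots,W_k$ of $n$ links each a {\it crowd} if links in different classes $W_j$ interfere, and all links of $W=\bigcup_jW_j$ have the same set $\partial W$ of neighbors outside $W$.

\begin{lemma}[Crowds]\label{lem:crowd}
Let $F$ be an event determined by $x\setminus W$. Let $P_0$ be the probability that $F$ holds and all of $W\cup\partial W$ is idle. For every $p$ and every integer $h\ge1$, all but at most $h$ classes satisfy
$$
\pi(F\mbox{ and some link of $W_j$ succeeds})\le T^nP_0^{h/(h+1)} .
$$
\end{lemma}

To see this, put $Y_j=\prod_{l\in W_j}(1+z_l)\ge1$. A success in $W_j$ forces $\partial W$ and the other classes to be idle. So the probability in the lemma is at most $P_0\prod_{l\in W_j}(1+Tz_l)\le P_0T^nY_j$, and we may assume $P_0>0$. If $x$ avoids $W\cup\partial W$, adding a subset of $W$ does not decrease $K(x)$. Summing over these additions gives $P_0\prod_jY_j\le1$. Thus at most $h$ of the $Y_j$ exceed $P_0^{-1/(h+1)}$, which proves the lemma.

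\noindent\underline{Step 2.} Take $N$ separate interfering pairs $(u_i,v_i)$ and a crowd of $k$ classes of size $n$ with $\partial W=\{v_1,\dots,v_N\}$. A scheduler can use $\{v_1,\dots,v_N\}$ half of the time, and each $\{u_1,\dots,u_N\}\cup W_j$ a fraction $1/(2k)$ of the time. This gives rate $1/2$ to each paired link and $1/(2k)$ to each crowd link.

Fix any $p$, and let $\sigma$ be the average throughput of the $v_i$. The average throughput of the $u_i$ is at most $1-\sigma$, and so is the throughput of each crowd link. By concavity,
\begin{equation}\label{eq:loss}
L\cdot\mbox{gap}\ge N\phi(\sigma)+\sum_{l\in W}\Big(U\big(\tfrac1{2k}\big)-U(\gamma_l)\Big),\qquad
\phi(\sigma)=2U(\tfrac12)-U(\sigma)-U(1-\sigma).
\end{equation}
The function $\phi$ is nonnegative, and it is positive and decreasing on $(0,1/2)$.

Given that $W$ is idle, the pairs are independent, and $v_i$ is active with probability at least $\gamma_{v_i}$. So $W\cup\partial W$ is idle with probability at most $e^{-N\sigma}$. Lemma~\ref{lem:crowd}, with $h=1$ and $F$ the sure event, gives
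\begin{equation}\label{eq:starve}
\gamma_l\le T^ne^{-N\sigma/2}\quad\mbox{for all crowd links outside one class.}
\end{equation}
Thus either the pairs share the channel unequally or the crowd starves.

\noindent\underline{Step 3.} We prove (a), whose upper bound is Theorem~\ref{th:alg}(a). Normalize $U(0)=0$ and put $\theta=1/\log T$. Strict concavity gives $U(1/2)<2U(1/4)$. So there are $\sigma_0\in(0,1/2)$ and $c_0\in(0,1)$ with $U(1-\sigma_0)=2(1-c_0)U(1/4)$. Fix an integer $M\ge\max\{4/\sigma_0,\,2U(1)/\phi(\sigma_0)\}$. These constants depend only on $U$. Take $k=\lceil\log T\rceil\ge2$ and $N=Mkn$, so that $L=(2M+1)kn$.

If $\sigma\le\sigma_0$, the right side of (\ref{eq:loss}) is at least $N\phi(\sigma_0)-knU(1)\ge knU(\theta)$. If $\sigma>\sigma_0$, the bound in (\ref{eq:starve}) is at most $e^{-kn}$. The exceptional class has total utility at most $nU(1-\sigma_0)\le(1-c_0)knU(\frac1{2k})$, because $U(x)/x$ is decreasing. The right side of (\ref{eq:loss}) is then at least
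$$
kn\Big(c_0U\big(\tfrac1{2k}\big)-U(e^{-kn})\Big)\ge kn\Big(\frac{c_0}4U(\theta)-U(e^{-kn})\Big),
$$
since $1/(2k)\ge\theta/4$. Taking $n$ large proves (a) with $c_U=c_0/(10M+5)$.

\noindent\underline{Step 4.} For (b), fix $\sigma_0\in(0,1/2)$ and take $k=2$ and $N=n\lceil4\log T/\sigma_0\rceil$. If $\sigma\le\sigma_0$, then (\ref{eq:loss}) gives a gap of at least $\phi(\sigma_0)/4-U(1)+U(1/4)$. If $\sigma>\sigma_0$, one class has throughputs at most $T^{-n}$, so
$$
L\cdot\mbox{gap}\ge n\big(2U(1/4)-U(1)-U(T^{-n})\big).
$$
Since $n/L$ is fixed, this second bound on the gap tends to infinity with $n$. Finally, $\phi(\sigma_0)\to\infty$ as $\sigma_0\to0$.

For the lower bound in (c), take $n=1$ and $k=N=\lfloor L/3\rfloor$. Add at most two isolated links, which leaves (\ref{eq:loss}) and (\ref{eq:starve}) valid. Put $\sigma_0=2\log(TN^2)/N$. If $\sigma>\sigma_0$, then $N-1$ crowd links have throughput at most $N^{-2}$. Hence $L\cdot\mbox{gap}\ge2(N-1)\log N-N\log(2N)$, which exceeds $\delta L$ for large $L$. If $\sigma\le\sigma_0$, we use $\phi(\sigma)\ge-\log(4\sigma)$ and $\sum_{l\in W}\gamma_l\le1$ to get $L\cdot\mbox{gap}\ge-N\log(8\sigma_0)$. So a gap of at most $\delta$ keeps $\sigma_0$ bounded away from $0$, which means $\log T=\Omega(L)$.

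For the upper bound in (c), run Algorithm 1 with $V=\max\{1,2/\delta\}$, $y_V(r)=\min\{1,V/r\}$, $r^-=0$ and $r^+=L(V+1)$. At the limit, $r_la_l\le r_ly_l\le V$ for all $l$. Applying (\ref{eq:ent}) to the schedule $\{l\}$ gives $r_l\le L(V+\log2)<r^+$. Hence $a_l=y_l\ge1/(2L)$. If $T\ge4LVe^{r^+}$, then $p_l\le a_l/(2V)$, and (\ref{eq:col}) gives $\log\gamma_l\ge\log y_l-1/V$. By (\ref{eq:V}) the gap is at most $2/V\le\delta$. \ep

\medskip
We turn to the class $\cG_\chi$, where short transmissions can work even at very high density. On the complete bipartite graph with $n$ links per side and a common $z$,
$$
Z=2(1+Tz)^n-1+T\big((1+z)^n-1\big)^2,\qquad\gamma_l=Tz(1+Tz)^{n-1}/Z .
$$
With $T=3$ and $p_l=1/3$, every throughput tends to $3/10$ as $n\to\infty$. With $T=2$ the throughputs tend to $0$. The next theorem locates this threshold in general.

\begin{theorem}\label{th:thr}
Let $\chi\ge2$ be real and let $T\ge2$.

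(a) Suppose $T>\chi$, and put
$$
d=\frac1\chi\log\frac T\chi+\Big(1-\frac1\chi\Big)\log\frac{1-1/\chi}{1-1/T}>0 .
$$
For every $G\in\cG_\chi$ and $\kappa\in(0,1)$, there are attempt probabilities under which the fraction of links with $\gamma_l<\kappa$ is at most $d^{-1}\kappa\log(eT/\kappa)$.

(b) Suppose $T\le\chi$. For every $n$ there is a network in $\cG_\chi$ with $Tn$ links in which, for all attempt probabilities, some $n$ links have average throughput at most $n^{-1/2}$.
\end{theorem}

\bp \underline{Step 1.} For (a), define
$$
\Phi(p)=\log Z+\sum_l\log(1-p_l),\qquad
\psi(u)=\frac1\chi\log\big(1+(T-1)u\big)+\Big(1-\frac1\chi\Big)\log(1-u).
$$
Lemma~\ref{lem:basic} with $g_l=1/\chi$ gives
$$
\sum_l\psi(p_l)\le\Phi(p)\le T\sum_lp_l,\qquad
p_l\frac{\partial\Phi}{\partial p_l}=\frac{a_l-p_l}{1-p_l}\le\gamma_l .
$$
Since $T>\chi$, the function $\psi$ increases from $\psi(0)=0$ to its maximum $d$ at $p^\circ=(T/\chi-1)/(T-1)\in(0,1)$. If $\kappa>Tp^\circ$, then $\kappa>d$ and there is nothing to prove.

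Otherwise, minimize $\Phi(p)-\kappa\sum_l\log p_l$ over $(0,p^\circ]^L$. A minimizer exists, because $\Phi\ge0$ there and the second term blows up as any $p_l\to0$. Testing $p_l=\kappa/T$ shows that the minimum is at most $L\kappa\log(eT/\kappa)$. It is also at least $d$ times the number of links with $p_l=p^\circ$. Every other link has $p_l\,\partial\Phi/\partial p_l=\kappa$, and therefore $\gamma_l\ge\kappa$.

\noindent\underline{Step 2.} For (b), take the complete $T$-partite graph with parts of size $n$. Let $S$ be a part that minimizes $\prod_{l\in S}(1+z_l)$. Then
$$
Z\ge\prod_{l\in\cL}(1+z_l)\ge\prod_{l\in S}(1+z_l)^T\ge\prod_{l\in S}(1+Tz_l/2)^2 .
$$
For $l\in S$ put $u_l=Tz_l/(1+Tz_l)$. Then $\gamma_l=u_l\prod_{k\in S}(1+Tz_k)/Z$, and $(1+Tz_l)/(1+Tz_l/2)^2\le1-u_l^2/4$. Consequently
$$
\sum_{l\in S}\gamma_l\le\sqrt n\,\|u\|_2\,e^{-\|u\|_2^2/4}\le\sqrt n ,
$$
which proves (b). \ep

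\medskip
In (a), all links outside the exceptional set have $E_l\le T/\kappa$. Exceptions cannot be avoided. In a star with $n$ leaves, each leaf has $\gamma_l\le Tp_l$, and the center has throughput at most $\prod_{\rm leaves}(1-p_l)$. Giving every link throughput $\kappa$ thus requires $\kappa\le e^{-n\kappa/T}$. Note also that $E_l$ is only a mean. Rare pauses can be very long on complete multipartite graphs, as is known in the collision-free model \cite{ZBL}.

Our last result determines the tradeoff curve above the threshold, up to a lower-order term in $\chi$.

\begin{theorem}\label{th:law}
There is an absolute constant $C$ such that, for all integers $\chi\ge3$ and $T\ge2$, with $T'=\max\{T,\chi\}$,
$$
\Big|\delta_\chi(T)-\frac{\log\chi}{\log T'}\Big|\le C\,\frac{\log\log\chi}{\log T'} .
$$
Hence, for fixed $\delta\in(0,1)$ and $\chi\to\infty$, the least $T$ with $\delta_\chi(T)\le\delta$ is $\chi^{(1+o(1))/\delta}$.
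\end{theorem}

\bp The upper bound is trivial for $T<\chi$. For $T\ge\chi$ it follows from Theorem~\ref{th:alg}(b), since then $\log\log T/\log T=O(\log\log\chi/\log\chi)$. For the lower bound we may assume that $\chi$ exceeds any absolute constant. Put $h=\lceil\log\chi\rceil$. We use one construction for long holding times and another for short ones.

\noindent\underline{Step 1.} In both constructions each link has one of $\chi$ colors, and links of equal color do not interfere. So the networks belong to $\cG_\chi$. They have a size parameter $N$, which tends to infinity with $\chi$ and $T$ fixed.

Given $p$, we will find a set $B$ of {\it exempt} links with the following property: the probability that more than $N$ links outside $B$ succeed is $o(1)$, uniformly in $p$. Then $\sum_{l\notin B}\gamma_l\le N+o(L)$, so
\begin{equation}\label{eq:count}
\mbox{shortfall}\ge\frac1L\sum_{l\notin B}(1-\chi\gamma_l)\ge1-\frac{|B|+\chi N}L-o(1).
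\end{equation}

\noindent\underline{Step 2.} Suppose $\log T\ge h^2$. Put
$$
s=\lfloor\chi/h^3\rfloor,\qquad\nu=\Big(1-\frac3h\Big)\frac{\log s}{\log T}\le\frac1h,\qquad n=\lfloor\nu N\rfloor .
$$
Split the colors into blocks with sizes between $h^2$ and $2h^2$. Take $N$ separate cliques, called {\it rows}, each with one link of every color. For each color $c$ add a class $W_c$ of $n$ links of that color. A link of $W_c$ interferes with all links of the other classes, and with every row link whose color lies outside the block of $c$. Thus $L=\chi(N+n)$. The classes of each block $Q$ form a crowd, whose outside neighbors are all the links with colors outside $Q$.

Let $F$ be the event that more than $N-n$ rows contain an active link. Let $P_Q$ be the probability that $F$ holds and only row links with colors in $Q$ are active. For a row $R$, let $\Lambda_{RQ}$ be the total weight of its nonempty subsets with colors in $Q$. Weights multiply over rows, so
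$$
ZP_Q\le s^{-(N-n)}\prod_R(1+s\Lambda_{RQ}).
$$
For any $s$ distinct blocks, the arithmetic-geometric mean inequality gives
$$
\prod_Q\prod_R(1+s\Lambda_{RQ})^{1/s}\le\prod_R\Big(1+\sum_Q\Lambda_{RQ}\Big)\le Z .
$$
Hence fewer than $s$ blocks have $P_Q>s^{-(N-n)}$. Exempt the classes of these blocks. In each other block, exempt the at most $h$ exceptional classes of Lemma~\ref{lem:crowd}. At most $2h^2s+\chi/h\le3\chi/h$ classes are exempt, so $|B|\le3\chi n/h$. Every remaining class satisfies
$$
\pi(F\mbox{ and some link of $W_c$ succeeds})\le T^ns^{-(N-n)h/(h+1)}\le s^{N(1-3/h)-N(1-2/h)}=s^{-N/h}.
$$

At any time, each row has at most one success, and at most one class has any. So more than $N$ successes outside $B$ require both $F$ and a success in a non-exempt class. This has probability at most $\chi s^{-N/h}=o(1)$. By (\ref{eq:count}),
$$
\delta_\chi(T)\ge\Big(1-\frac3h\Big)\frac\nu{1+\nu}\ge\frac{\log\chi-O(\log h)}{\log T}.
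$$

\noindent\underline{Step 3.} Suppose $\log T<h^2$, so that $\log T'\le h^2$. Put
$$
m=h^2,\quad\epsilon=\frac1{h^2},\quad\omega=1-\frac{\log(\chi/h^7)}{\log T'},\quad
q=\Big\lfloor\frac\chi{m(\omega+3\epsilon)}\Big\rfloor,\quad J=\lceil\epsilon\chi\rceil,\quad\tau=(1+\epsilon)\frac{Jq}\chi .
$$
For large $\chi$ we have $0<\omega<1$, $J\ge m$ and $\chi/(2h^2)\le q\le\chi/3$. Moreover,
\begin{equation}\label{eq:par}
\frac\chi{mq}\le\omega+4\epsilon,\qquad(\omega+\epsilon)\tau\le\frac Jm,\qquad
\epsilon\tau\ge\frac\chi{2h^6}\ge\frac{2\chi}{h^7}\ge2T^{1-\omega}.
\end{equation}

The network has $m$ groups of $N$ rows. A row is now a clique of $q$ links with distinct colors, and every set of $q$ colors occurs equally often in each group. Different rows of one group do not interfere. Links in different groups interfere exactly when their colors differ. Thus $L=mNq$, and the set $\cL_c$ of links of color $c$ has size $L/\chi$. A color class serves more links than a group can, but a group has many more configurations. We show that this favors the groups for every $p$.

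We claim that, for every set $S$ of $J$ colors,
\begin{equation}\label{eq:claim}
\prod_{c\in S}\prod_{l\in\cL_c}(1+2Tz_l)\le\big(2^{N/2}Z\big)^J .
\end{equation}
For a row $R$, let $Z_R=1+T(\prod_{l\in R}(1+z_l)-1)$ be the total weight of its subsets. It is at least $1+T\sum_{l\in R}z_l$, and at least $\prod_{l\in R}(1+z_l)$. The product of the $Z_R$ over one group is at most $Z$, so their product over all rows is at most $Z^m$.

Let $R_S$ be the set of links of $R$ with colors in $S$. Call $R$ {\it light} if $|R_S|\le\tau$, and {\it heavy} otherwise. For a light row, the weighted arithmetic-geometric mean inequality and Bernoulli's inequality give, respectively,
$$
\prod_{l\in R_S}(1+\tau Tz_l)\le Z_R^{\tau},\qquad\prod_{l\in R_S}(1+\epsilon\tau z_l)\le Z_R^{\epsilon\tau}.
$$
By H\"older's inequality and (\ref{eq:par}),
$$
(1+\tau Tz)^\omega(1+\epsilon\tau z)^{1-\omega}\ge1+\epsilon\tau T^\omega z\ge1+2Tz .
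$$
Hence a light row satisfies $\prod_{l\in R_S}(1+2Tz_l)\le Z_R^{(\omega+\epsilon)\tau}\le Z_R^{J/m}$. For a heavy row, the same product is at most $(2T)^JZ_R\le(2T)^JZ_R^{J/m}$.

It remains to count heavy rows. We use Hoeffding's inequality \cite{Hoe}: if $J$ items are drawn without replacement from a population of which a fraction $f$ is marked, then more than $J(f+u)$ of them are marked with probability at most $e^{-2Ju^2}$, for $u>0$. For a uniformly random row, $|R_S|$ has this law with $f=q/\chi$. Taking $u=\epsilon q/\chi\ge1/(2h^4)$ shows that at most $mNe^{-\chi/(2h^{10})}$ rows are heavy. Since $\log(2T)\le2h^2$, their factors $(2T)^J$ multiply to at most $2^{JN/2}$ for large $\chi$. Multiplying over all rows proves (\ref{eq:claim}).

By (\ref{eq:claim}), fewer than $J$ colors have $\prod_{l\in\cL_c}(1+2Tz_l)>2^{N/2}Z$. Exempt the links of these colors, so that $|B|\le\epsilon L$. Every other color satisfies
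$$
\pi(x\subseteq\cL_c,\ |x|>N)\le2^{-N}Z^{-1}\prod_{l\in\cL_c}(1+2Tz_l)\le2^{-N/2}.
$$
If more than $N$ links outside $B$ succeed, two of them lie in different groups, and so share a non-exempt color $c$. Every link of another color interferes with one of these two, so $x\subseteq\cL_c$. The event therefore has probability at most $\chi2^{-N/2}=o(1)$. By (\ref{eq:count}) and (\ref{eq:par}),
$$
\delta_\chi(T)\ge1-\epsilon-\frac\chi{mq}\ge1-\omega-5\epsilon\ge\frac{\log\chi-7\log h-5}{\log T'} .
$$
Since $\log h=O(\log\log\chi)$, the two constructions give the lower bound for every $T$. \ep

\end{document}
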